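\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tp}{top}

\title{A sharp threshold for learning topics from dominant admixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering topics from admixtures is a case of nonnegative matrix factorization, which is NP-hard. The standard tractable case is \emph{separability}: every topic has a pure document or an anchor word. Bansal, Bhattacharyya and Kannan observed that documents commonly have a \emph{dominant} topic, but their algorithm still needs nearly pure documents. We ask how much dominance can take the place of purity.

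Suppose that for every ordered pair of topics, some document gives weight at least $\alpha$ to the first and does not use the second. The other documents are arbitrary, and the topics need only be linearly independent. Separability is the case $\alpha=1$. We prove that the problem has a sharp threshold at $\alpha=2/3$. For every fixed $\alpha>2/3$ and any number of topics, the factorization is unique and can be computed exactly in deterministic polynomial time. The algorithm tolerates adversarial noise, and its $l_1$ error has optimal dependence on the number of topics. At $\alpha=2/3$ uniqueness fails, and it is NP-hard to find any nonnegative factorization with the right number of topics.

Two learning theorems follow, both allowing correlated topic weights. Dominant admixtures can be learnt to any accuracy without nearly pure documents or catchwords. Topics with suitable catchwords can be learnt to any accuracy from two words per document, without anchor words.
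\end{abstract}

\section{Introduction}

In a topic model, the word distribution of each document is a convex combination of $k$ unknown distributions, the topics. The documents are thus points of an unknown simplex, and we want its vertices. Even without sampling noise this is NP-hard \cite{Vav}. It becomes easy if the vertices occur among the data \cite{DS,AGKM}. That fact underlies the algorithms based on pure documents and, after exchanging the roles of words and documents, those based on anchor words \cite{AGM,Arora13}.

Bansal, Bhattacharyya and Kannan \cite{BBK} proposed softer notions: a document has a \emph{dominant topic}, and a topic has \emph{catchwords}, which it uses more than the other topics do. Their algorithm, TSVD, nevertheless ends by averaging documents that are $(1-\delta)$-pure. They justify assuming such documents on grounds of identifiability, and their error bound $O(k\delta)$ does not decrease as the corpus grows. In their measurements, dominant documents are much more common than nearly pure ones. So it is natural to ask whether topics can be found exactly, and efficiently, when all the data stay a constant distance from the vertices.

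\paragraph{Our Contributions:}
Some zeros are needed. If every document that uses topic $l$ also uses topic $l'$, we can move $l$ a little towards $l'$ and explain the same data. So uniqueness requires, for each ordered pair $(l,l')$, a document that uses $l$ and not $l'$ \cite{Laurberg,GZ}. We show that this necessary pattern suffices, both for identifiability and for polynomial-time recovery, once $l$ has weight at least a constant $\alpha>2/3$ in that document. At $\alpha=2/3$ identifiability fails and recovery is NP-hard.

The positive result uses no randomness, general position or warm start. It covers inputs on which the smallest enclosing simplex is the wrong answer. The algorithm finds the facets of the simplex one at a time, by a linear programming relaxation whose error contracts each time it is lifted. The contraction factor is $2(1-\alpha)/\alpha$, which is below $1$ exactly when $\alpha>2/3$.

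\paragraph{Problem Definition:}
Let $\cS_k$ be the set of probability vectors in $\R^k$, with $k\ge2$. The $d\times k$ matrix $M$ has the topics $M_1,\dots,M_k\in\cS_d$ as its columns. The $k\times n$ matrix $W$ has columns $W_j\in\cS_k$, and $W_{lj}$ is the weight of topic $l$ in column $j$. We are given a $d\times n$ matrix $A$ and positive numbers $\eps,\gamma$ such that
\begin{equation}\label{eq:model}
|A_j-MW_j|_1\le\eps\quad\text{for all }j,\qquad\qquad |Mx|_1\ge\gamma|x|_1\quad\text{for all }x\in\R^k .
\end{equation}
In the \emph{exact case}, $A=MW$ has rank $k$ and only $A$ is given. In the \emph{sampling model} we see $s$ independent documents. Each draws a weight vector $\omega\in\cS_k$ from an unknown distribution and then draws $m$ independent words from $M\omega$. In every case the task is to find $M$, up to the order of its columns.

\section{Previous Results}

A factorization is \emph{separable} if every unit vector is a column of $W$. The notion is due to Donoho and Stodden \cite{DS}, and the basic algorithmic result is the following.

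\begin{theorem}[\cite{AGKM}]
If $A$ has a separable nonnegative factorization of inner dimension $k$, then one can be found in time polynomial in $d$, $n$ and $k$.
\end{theorem}

This leads to learning algorithms under anchor words \cite{AGM,Arora13}. TSVD \cite{BBK}, its extension to matrix factorization \cite{BGKP}, and the latent polytope algorithms \cite{BK,BKK} tolerate much more noise, but they require latent points close to every vertex. Other algorithms use a Dirichlet prior \cite{LDA}, expansion of the supports of the topics \cite{AHJK}, or distributional assumptions and a suitable initialization \cite{AR}.

Two lines of work treat the geometric problem beyond separability. The first looks for faces that contain many data points. Ge and Zou \cite{GZ} call the zero pattern above \emph{subset separability}. They give a polynomial-time algorithm when, in addition, each relevant face has a data point in the interior of the hull of its other data points, and the remaining data are in general position. Abdolali and Gillis \cite{AG} search for the facets containing the most points. We assume nothing about interior points or about the other facets of the hull of the data.

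The second line minimizes the volume of an enclosing simplex. The minimizer is the true simplex when the data are \emph{sufficiently scattered} \cite{Fu,Lin}, and it is stable under a stronger form of that condition \cite{BGS}. These results concern the global optimum of a nonconvex problem. Closest to our assumption, Lin et al.\ \cite{Lin} analyze data that contain a two-topic mixture for every ordered pair of topics. For $k=3$ the constant $2/3$ already appears there and in the hexagon example of \cite{Laurberg}. For large $k$, however, our assumption does not imply that the true simplex has minimum volume, for any $\alpha<1$ (Section~\ref{sec:limits}). We know of no earlier uniqueness theorem or polynomial-time algorithm under our assumption for fixed $\alpha<1$ and unbounded $k$.

Two techniques are borrowed. Our relaxation follows the lift-and-project method of integer programming \cite{LS,BCC}. Our hardness proof follows Vavasis \cite{Vav} in using a planar instance with two solutions as a Boolean variable; we use the hexagon of \cite{Laurberg}.

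\section{Learning Topics without Pure Documents}

\subsection{Assumptions: Dominance and absence}

{\bf Dominance Assumption}, with parameters $\alpha\le\pi\le1$.
\begin{itemize}
\item[(a)] For all $l\ne l'$ there is a column $j$ with $W_{lj}\ge\alpha$ and $W_{l'j}=0$. We call it a \emph{witness} for $(l,l')$.
\item[(b)] For every $l$ there is a column $j$ with $W_{lj}\ge\pi$.
\end{itemize}
We call a factorization \emph{$\alpha$-dominant} if it satisfies (a). The algorithm is not told which columns are witnesses, and the other columns need not have a dominant topic. Absence may be approximate: moving a stray weight $\tau$ from $l'$ to $l$ adds at most $2\tau$ to $\eps$.

Our algorithm requires
\begin{equation}\label{eq:gap}
g:=2\alpha+\pi-2>0 .
\end{equation}
The main case is $\pi=\alpha$. Then (b) follows from (a), and \eqref{eq:gap} says $\alpha>2/3$. We keep $\pi$ because the proofs are no longer for it. For example, with $(1-\delta)$-pure documents as in \cite{BBK}, any $\alpha>(1+\delta)/2$ gives exact recovery. Condition \eqref{eq:gap} implies $\pi>2/3$, $g\le1$ and $\alpha\ge(1+g)/2$. We write
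\begin{equation}\label{eq:par}
\theta=\frac{1-\alpha}{\alpha},\qquad \lambda=\frac{\alpha+\pi-1}{\pi},\qquad \zeta=\frac\eps\gamma,\qquad \xi=\frac{300\zeta}{g},\qquad \eta=\frac{10\xi}{g},
\end{equation}
and note that $\theta<1$, $0<\lambda\le1$ and $\lambda\pi=1-\alpha+g$. All numbers given to the algorithm are rational.

\subsection{The Lift and Threshold Algorithm}

Ignore noise for the moment and let $\pi=\alpha$. A vector $y\in\R^d$ gives document $j$ the score $y\cdot A_j=u\cdot W_j$, where $u=M^Ty$ is the unknown \emph{profile} of $y$. We guess a document $q$ dominated by topic $l$, and look for a $y$ whose profile is a multiple of $e_l$.

The desired $y$ has nonnegative scores, and its score is zero on many documents. We cannot say directly that these documents cover all the other topics, since we do not know the topics. We can say this: for every document $p$, some average of $q$ and documents of score zero equals $\lambda A_p$ plus a nonnegative combination of documents. If $p$ is dominated by topic $h$, such an average has weight at least $2\alpha-1$ on $h$. The witnesses prevent the entries of $u$ from being very negative. So if $u_h$ is the largest unwanted positive entry, every document with weight above $1-\alpha$ on $h$ has positive score. When $2\alpha-1>1-\alpha$, these two facts conflict.

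The condition is not convex, because both $y$ and its zeros are unknown. We relax it by letting $y$ be an average of vectors, each of which vanishes on one document. Let $\cB=\{y\in\R^d:|y|_\infty\le1/\gamma\}$.

\medskip\noindent{\bf Definition.} Let $Y\subseteq\cB$ be a polytope and $q\in[n]$. The \emph{lift} $L_q(Y)$ consists of those $y\in Y$ with the following property. For every $p\in[n]$ there are $z,r\in\cS_n$, and a vector $y^{(j)}\in Y$ for each $j$ with $z_j>0$, such that
\begin{equation}\label{eq:lift}
y=\sum_j z_jy^{(j)},\qquad y^{(j)}\cdot A_j\le\zeta\ \ \text{for }j\neq q,\qquad |Az-\lambda A_p-(1-\lambda)Ar|_1\le2\eps .
\end{equation}

A lift is a linear program about $n^2$ times as large as the one for $Y$. So we lift only $O(1/g)$ times, which is enough to halve the error, and then restart from a smaller box. Wrong guesses of $q$ are removed afterwards by thresholding the scores.

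\subsection{Topic recovery using Lift and Threshold}

\begin{enumerate}
\item {\bf Find Candidates.} For each $q\in[n]$ let
$$Y_q=\{y\in\cB:\ y\cdot A_q=1/2,\ \ y\cdot A_j\ge-\zeta\ \text{ for all }j\}.$$
Start with $b=0\in\R^n$ and $R=2$, and repeat the following.
\begin{enumerate}
\item Let $Y=\{y\in Y_q:|y\cdot A_j-b_j|\le R\text{ for all }j\}$. Apply $L_q$ to it $T=\lceil7/g\rceil$ times. If the result is empty, discard $q$. Otherwise pick any point $y$ in it.
\item If $R\le200\zeta/g$, stop, call $q$ a \emph{candidate}, and set $y_q=y/\max_j(y\cdot A_j)$.
\item Otherwise let $b_j$ be $y\cdot A_j$ rounded to a multiple of $R/8$, and halve $R$.
\end{enumerate}
\item {\bf Threshold.} For each candidate $q$ put $B_{qj}=y_q\cdot A_j$ and
$$Z_q=\{j:B_{qj}\le\xi\},\qquad H_q=\{j:B_{qj}\ge\lambda-\xi\}.$$
Write $q'\to q$ if $H_{q'}\cap Z_q=\emptyset$.
\item {\bf Prune.} A candidate $q$ \emph{survives} if $q\to q'$ for every candidate $q'$ with $q'\to q$. Choose a maximal set $Q$ of survivors whose rows of $B$ are pairwise more than $1/4$ apart in $l_\infty$.
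\item {\bf Find Topic Vectors.} For each $q\in Q$ find $x\in\R^n$ with $\sum_jx_j=1$, $|x|_1\le3$, and $|\sum_jB_{q'j}x_j|\le3\eta$ for all $q'\in Q\setminus\{q\}$. Output $Ax$.
\end{enumerate}

\begin{theorem}[\bf Main Theorem]\label{thm:main}
Consider the exact case.
\begin{itemize}
\item[(i)] If $\alpha>2/3$, then $A$ has at most one $\alpha$-dominant factorization, up to the order of the topics. If $A$ is rational and has one, it can be computed exactly and deterministically in time $n^{O(1/(3\alpha-2))}$ times a polynomial in the input length. The same holds under (a), (b) and \eqref{eq:gap}, with exponent $O(1/g)$.
\item[(ii)] If $\alpha\le2/3$, then $A$ may have two different $\alpha$-dominant factorizations. It is NP-hard to distinguish matrices of rank $k$ that have an $\alpha$-dominant factorization from those that have no nonnegative factorization of inner dimension $k$.
\end{itemize}
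\end{theorem}

Part (i) is a consequence of the following robust statement.

\begin{theorem}\label{thm:robust}
Assume \eqref{eq:model}, the Dominance Assumption with $g>0$, and $\eps\le10^{-5}\gamma g^2$. Without being given $k$, the algorithm outputs exactly $k$ vectors, and in a suitable order they satisfy
$$|\hat M_l-M_l|_1\le12k\eta+3\eps=O\!\left(\frac{k\eps}{\gamma g^2}\right)\quad\text{for every }l.$$
Its running time is $n^{O(1/g)}$ times a polynomial in the input length.
\end{theorem}

In the sampling model we can take the columns of $A$ to be documents or to be words. Below, $g>0$ and $0<\delta\le1$, the letter $c$ denotes a sufficiently large absolute constant, and the numerical parameters are known to the learner.

\begin{theorem}[\bf Dominant admixtures]\label{thm:docs}
Suppose $|Mx|_1\ge\gamma|x|_1$ for all $x$, and for all $l\ne l'$,
$$\Pr(\omega_l\ge\alpha,\ \omega_{l'}=0)\ge w_0,\qquad \Pr(\omega_l\ge\pi)\ge w_0 .$$
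Let $m\ge c\,k^3\log k/(w_0^2\gamma^2g^4\delta^2)$. From $s=\mathrm{poly}(d,1/w_0,1/\gamma,1/g,1/\delta)$ documents one can find, with probability at least $0.9$, every topic to $l_1$ error $\delta$. The time is $(k/w_0)^{O(1/g)}\,\mathrm{poly}(s,m)$.
\end{theorem}

For words, let $a_l=E\,\omega_l\geq a>0$, and let $f_i=\sum_lM_{il}a_l$ be the frequency of word $i$. Ignoring words of frequency zero, let $C_{li}=M_{il}a_l/f_i$ be the share of the occurrences of $i$ that come from topic $l$. Let $G=M\,E(\omega\omega^T)\,\mathrm{diag}(a_l)^{-1}$. Its $l$th column is the distribution of the second word of a document, given that the first came from topic $l$.

\begin{theorem}[\bf Catchwords]\label{thm:words}
Suppose the columns of $C$ with $f_i\ge p_0$ satisfy the Dominance Assumption, and $|Gx|_1\ge\gamma|x|_1$ for all $x$. From
$$s\ge\frac{c\,d}{p_0\,a^2\gamma^2g^4\delta^2}$$
documents of two words each, one can find, with probability at least $0.9$, every topic to $l_1$ error $\delta$. The time is $p_0^{-O(1/g)}\,\mathrm{poly}(s)$. One may always take $\gamma=p_0\,\lambda_{\min}(E\,\omega\omega^T)/(3\sqrt k)$ when this is positive.
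\end{theorem}

In words, for each rival $l'$, topic $l$ should have a catchword that owes more than two thirds of its occurrences to $l$ and that $l'$ does not use. Different rivals may be excluded by different catchwords. Anchor words are the case $\alpha=1$. As in \cite{AGM}, the topic weights need only have a nonsingular second moment.

Neither learning theorem contains the guarantee of TSVD. That algorithm is far faster and, given both catchwords and nearly pure documents, allows dominant weights below $1/2$.

Appendix~\ref{sec:line} states the lemmas behind Theorem~\ref{thm:robust}. Appendix~\ref{sec:proofs} proves them and all the theorems.

\section{Examples and Limits}\label{sec:limits}

\paragraph{Minimum volume gives the wrong topics.}
Fix $2/3<\alpha<1$ and let $M=I$. Take as documents $e_1$, $e_2$, and $\alpha e_l+(1-\alpha)e_i$ for $l\ge3$ and $i\in\{1,2\}$. This factorization is $\alpha$-dominant. With $t=\sum_{l\ge3}x_l$, consider the new coordinates
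$$x_1'=\frac{3x_1+x_2-\theta t}4,\qquad x_2'=\frac{x_1+3x_2-\theta t}4,\qquad x_l'=\Big(1+\frac\theta2\Big)x_l\quad(l\ge3).$$
On every document they are nonnegative and sum to $1$. So they define another enclosing simplex. By the determinant of this change of coordinates, its volume is $2(1+\theta/2)^{-(k-2)}$ times the true volume. For large $k$ this is exponentially small, and in particular the data are not sufficiently scattered. Every document is an extreme point of the data, so the interior points required in \cite{GZ} do not exist either.

\paragraph{The factor $k$ in Theorem~\ref{thm:robust} is necessary.}
Let $k\ge3$, $2/3<\alpha=\pi<1$ and $0<\tau\le1-\alpha$. For each $l\neq l'$ take a column with weight $1-\tau$ on $l$ and the rest spread evenly outside $\{l,l'\}$. With $M=I$ this is an exact $\alpha$-dominant factorization. Let $M_l'$ have weight $1-\tau$ on $l$ and the rest spread evenly outside $\{l\}$. The column for $(l,l')$ is at distance $\eps=2\tau/(k-1)$ from $M'_l$. Thus the same input also satisfies \eqref{eq:model} with topics $M'$ and pure documents, and $\gamma=1/3$ is valid for both. Since $|M_l-M_l'|_1=(k-1)\eps$, every algorithm has error at least $(k-1)\eps/2$ on one of the two.

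\section*{Conclusion}

Separability is one end of a range of tractable factorization problems, and that range stops exactly at dominance $2/3$ unless $\mathrm{P}=\mathrm{NP}$. Our linear programs are large, and we make no claim of practical speed. We leave open whether the running time can be made polynomial in $1/(\alpha-2/3)$, and whether the boundary $2\alpha+\pi=2$ is sharp when $\pi>\alpha$.

\appendix

\section{Line of Proof}\label{sec:line}

The lemmas assume the hypotheses of Theorem~\ref{thm:robust}. In particular $\zeta\le10^{-5}g^2$, $\xi\le0.003g$ and $\eta\le0.03$. We write
$$\pi_l=\max_jW_{lj}\in[\pi,1],\qquad \sigma_l(u)=\max\Big(0,\ \max_{h\ne l}u_h\Big).$$
A column $q$ is \emph{good for $l$} if $W_{lq}\ge\alpha$.

\subsection{General Facts}

By \eqref{eq:model}, scores are determined by profiles up to a small error:
\begin{equation}\label{eq:score}
|y\cdot A_j-(M^Ty)\cdot W_j|\le\zeta\qquad\text{for all }y\in\cB\text{ and all }j.
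\end{equation}
The functional $Mx\mapsto x_l$ has norm at most $1/\gamma$ on the range of $M$ with the $l_1$ norm. By the Hahn--Banach theorem there is a vector $y^l\in\cB$ with profile $M^Ty^l=e_l$.

\begin{lemma}\label{lem:basic}
Let $u\in\R^k$. In (ii) and (iii) assume that $u\cdot W_j\ge-\nu$ for all $j$, where $\nu\geq0$.
\begin{itemize}
\item[(i)] If $|u_h|=|u|_\infty$ and $\omega\in\cS_k$ has $\omega_h\ge\pi$, then $|u\cdot\omega|\ge|u|_\infty/3$. Hence $|u|_\infty\le3\max_j|u\cdot W_j|$.
\item[(ii)] For every $l$, all entries of $u$ are at least $-\theta\sigma_l(u)-2\nu$.
\item[(iii)] If $u_h\ge0$ is a largest entry of $u$ and $W_{hj}\ge\alpha$, then $u\cdot W_j\ge\lambda u_h-\nu$.
\end{itemize}
\end{lemma}

The next lemma turns ``these columns cover every topic'' into a statement about linear relations among the columns.

\begin{lemma}\label{lem:cover}
Let $X\subseteq[n]$ contain a good column for every topic. For every $p\in[n]$ there are $z,r\in\cS_n$, with $z$ supported on $X$, such that $Wz=\lambda W_p+(1-\lambda)Wr$.
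\end{lemma}

\subsection{Properties of Lifting}

Let $q$ be good for $l$. Then $y^l\cdot A_q\ge\alpha-\zeta\ge1/2$. So there is $\kappa\in(0,1]$ for which $y^*=\kappa y^l$ lies in $Y_q$. Lifting keeps $y^*$ and shrinks the unwanted entries of every other profile.

\begin{lemma}[\bf Contraction]\label{lem:contract}
Let $q$ be good for $l$, and let $Y\subseteq Y_q$ be a polytope containing $y^*$. Then $y^*\in L_q(Y)$. If $\sigma_l(M^Ty)\le\sigma$ for all $y\in Y$, then
$$\sigma_l(M^Ty)\le(1-g/2)\,\sigma+6\zeta\qquad\text{for all }y\in L_q(Y).$$
\end{lemma}

\begin{lemma}\label{lem:good}
If $q$ is good for $l$, then $q$ is a candidate and $|B_{qj}-W_{lj}/\pi_l|\le\xi$ for all $j$.
\end{lemma}

\subsection{Properties of Thresholding}

A wrong guess may produce a profile with two sizable positive entries. The good candidate for the smaller of the two then removes it.

\begin{lemma}\label{lem:prune}
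The set $Q$ can be listed as $q_1,\dots,q_k$ so that for all $l$ and $j$,
$$|y_{q_l}|_\infty\le2/\gamma,\qquad|M^Ty_{q_l}-e_l/\pi_l|_\infty\le\eta,\qquad|B_{q_lj}-W_{lj}/\pi_l|\le\eta .$$
\end{lemma}

\section{Proofs of Correctness}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) We have $|u\cdot\omega|\ge(2\pi-1)|u|_\infty$ and $\pi>2/3$. The second claim follows from (b).

(ii) Suppose $u_i<0$. If $i\ne l$, let $j$ be a witness for $(i,l)$. If $i=l$, let $j$ be good for $l$. In both cases all topics of column $j$ other than $i$ differ from $l$. Hence
$$-\nu\le u\cdot W_j\le\alpha u_i+(1-\alpha)\sigma_l(u).$$
Divide by $\alpha\ge1/2$.

(iii) The same argument with the columns from (b) shows that every entry of $u$ is at least $-\frac{1-\pi}{\pi}u_h-2\nu$. Therefore
\[
u\cdot W_j\ge\alpha u_h-(1-\alpha)\Big(\frac{1-\pi}\pi u_h+2\nu\Big)\ge\lambda u_h-\nu.\qedhere
\]
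\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
If not, the compact convex sets $\conv\{W_j:j\in X\}$ and $\lambda W_p+(1-\lambda)\conv\{W_j:j\in[n]\}$ are disjoint. So some $u$ satisfies
$$\max_{j\in X}u\cdot W_j<\lambda\,u\cdot W_p+(1-\lambda)\min_{j\in[n]}u\cdot W_j .$$
Adding a constant to all entries of $u$ changes both sides equally, so we may assume that the minimum is $0$. A largest entry $u_h$ then satisfies $u_h\ge u\cdot W_p\ge0$. Since $X$ contains a good column for $h$, Lemma~\ref{lem:basic}(iii) shows that the left side is at least $\lambda u_h\ge\lambda\,u\cdot W_p$. This is a contradiction.
\end{proof}

\subsection{Proving Contraction}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Given $p,z,r$, write $v=z-\lambda e_p-(1-\lambda)r$, so that $|v|_1\le2$.

Let $X$ consist of $q$ and a witness for $(h,l)$ for each $h\ne l$. Given $p$, take $z,r$ from Lemma~\ref{lem:cover} and put $y^{(j)}=y^*$ for all $j$. For $j\in X\setminus\{q\}$ we have $W_{lj}=0$, so $y^*\cdot A_j\le\zeta$. Also $Wv=0$, so $|Av|_1\le2\eps$. Thus $y^*\in L_q(Y)$.

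Now let $y\in L_q(Y)$ and fix $h\ne l$. Choose $p$ with $W_{hp}\ge\pi$, and take $z,r,y^{(j)}$ as in \eqref{eq:lift}. We have
$$|(Wv)_h|=|y^h\cdot MWv|\le\frac{|Av|_1+|(A-MW)v|_1}{\gamma}\le4\zeta,$$
and hence
\begin{equation}\label{eq:avg}
\sum_jz_jW_{hj}\ge\lambda\pi-4\zeta\ge1-\alpha+g/2 .
\end{equation}
Fix $j$ with $z_j>0$ and let $u$ be the profile of $y^{(j)}$. We claim that
\begin{equation}\label{eq:one}
u_h\le(1-W_{hj})\,\frac\sigma\alpha+6\zeta .
\end{equation}
For $j=q$ this holds because $u_h\le\sigma$ and $1-W_{hq}\ge W_{lq}\ge\alpha$. Let $j\ne q$. As $y^{(j)}\in Y_q$, Lemma~\ref{lem:basic}(ii) applies to $u$ with $\nu=2\zeta$. It gives $u_h-u_i\le\sigma+\theta\sigma+4\zeta=\sigma/\alpha+4\zeta$ for every $i$. By \eqref{eq:lift} and \eqref{eq:score}, $u\cdot W_j\le2\zeta$. The identity
$$u_h=u\cdot W_j+\sum_{i\ne h}W_{ij}(u_h-u_i)$$
now proves \eqref{eq:one}. Averaging \eqref{eq:one} with weights $z_j$ and using \eqref{eq:avg},
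\[
(M^Ty)_h\le(\alpha-g/2)\frac\sigma\alpha+6\zeta\le(1-g/2)\sigma+6\zeta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
We show by induction that $y^*$ lies in the polytope $Y$ of Step 1(a) in every round. This is true in the first round, since $|y^*\cdot A_j|\le1+\zeta\le2$.

Suppose it is true in some round. The profile $u$ of any point of $Y$ satisfies $|(u-\kappa e_l)\cdot W_j|\le2R+2\zeta$ for all $j$. So $\sigma_l(u)\le6(R+\zeta)$ by Lemma~\ref{lem:basic}(i). By Lemma~\ref{lem:contract}, the $T$-fold lift contains $y^*$, so $q$ is not discarded. From now on let $u$ be the profile of the chosen point $y$. The same lemma gives
$$\sigma_l(u)\le6e^{-7/2}(R+\zeta)+12\zeta/g\le R/4+13\zeta/g=:\sigma .$$
By Lemma~\ref{lem:basic}(ii), $|u_h|\le\sigma+4\zeta$ for all $h\ne l$. Since $y\cdot A_q=y^*\cdot A_q$, we have $|(u-\kappa e_l)\cdot W_q|\le2\zeta$. As $W_{lq}\ge1/2$, this gives $|u_l-\kappa|\le\sigma+8\zeta$. Therefore
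\begin{equation}\label{eq:round}
|u-\kappa e_l|_\infty\le R/4+21\zeta/g .
\end{equation}
If $R>200\zeta/g$, then $|(y-y^*)\cdot A_j|\le R/4+23\zeta/g\le3R/8$. So the new $b_j$ is within $R/2$ of $y^*\cdot A_j$, which completes the induction.

In the last round, \eqref{eq:round} gives $|y\cdot A_j-\kappa W_{lj}|\le72\zeta/g$ for all $j$. Hence $\mu=\max_j(y\cdot A_j)$ is within $72\zeta/g$ of $\kappa\pi_l$. Also $\mu\ge y\cdot A_q=1/2$. Since $W_{lj}/\pi_l\le1$,
\[
\Big|B_{qj}-\frac{W_{lj}}{\pi_l}\Big|\le\frac{|y\cdot A_j-\kappa W_{lj}|+|\kappa\pi_l-\mu|}{\mu}\le\frac{288\zeta}g\le\xi.\qedhere
\]
\end{proof}

\subsection{Removing False Candidates}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
For any candidate $q$, let $u^q=M^Ty_q$, and let $\tp(q)$ be the index of a largest entry of $u^q$. Step 1(b) divides by a number that is at least $1/2$, and makes $\max_jB_{qj}=1$. So $|y_q|_\infty\le2/\gamma$, and
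\begin{equation}\label{eq:cand}
|B_{qj}-u^q\cdot W_j|\le2\zeta,\qquad u^q\cdot W_j\ge-4\zeta,\qquad u^q_{\tp(q)}\ge1-2\zeta>4\xi/g .
\end{equation}
Let $p$ be good for a topic $h$, and let $q$ be any candidate. We make two claims.

\emph{Claim 1: if $q\to p$, then $\tp(q)=h$.} Otherwise let $j$ be a witness for $(\tp(q),h)$. By Lemma~\ref{lem:basic}(iii) and \eqref{eq:cand}, $B_{qj}\ge\lambda-8\zeta$, so $j\in H_q$. By Lemma~\ref{lem:good}, $j\in Z_p$. This contradicts $q\to p$.

\emph{Claim 2: if $u^q_h\ge\sigma_{\tp(q)}(u^q)$ and $u^q_h>4\xi/g$, then $p\to q$.} Let $j\in H_p$. By Lemma~\ref{lem:good},
$$W_{hj}\ge\pi_h(\lambda-2\xi)\ge\lambda\pi-2\xi\ge1-\alpha+g/2 .$$
By Lemma~\ref{lem:basic}(ii), all entries of $u^q$ are at least $-\theta u^q_h-8\zeta$. Hence
$$B_{qj}\ge u^q_h\big(W_{hj}-\theta(1-W_{hj})\big)-10\zeta=u^q_h\,\frac{W_{hj}-(1-\alpha)}{\alpha}-10\zeta>2\xi-10\zeta>\xi .$$
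So $j\notin Z_q$, as claimed.

Every good column survives. Indeed, if $p$ is good for $h$ and $q\to p$, then $\tp(q)=h$ by Claim 1. Claim 2 and \eqref{eq:cand} then give $p\to q$.

Conversely, let $q$ survive, and put $l=\tp(q)$ and $u=u^q$. Suppose that $\sigma_l(u)=u_h>4\xi/g$ for some $h\ne l$, and let $p$ be good for $h$. Then $p\to q$ by Claim 2. Survival gives $q\to p$, contrary to Claim 1. So $\sigma_l(u)\le4\xi/g$, and Lemma~\ref{lem:basic}(ii) gives $|u_h|\le5\xi/g$ for all $h\ne l$. Thus $|B_{qj}-u_lW_{lj}|\le6\xi/g$ for all $j$. Taking maxima over $j$ gives $|1-u_l\pi_l|\le6\xi/g$. Since $\pi_l>2/3$,
$$|u-e_l/\pi_l|_\infty\le9\xi/g\le\eta,\qquad|B_{qj}-W_{lj}/\pi_l|\le9\xi/g+2\zeta\le\eta .$$

The $k$ vectors $(W_{lj}/\pi_l)_{j\in[n]}$ are pairwise at least $1/2$ apart in $l_\infty$, as the witnesses show. The row of every survivor is within $\eta\le0.03$ of one of them. By Lemma~\ref{lem:good}, each of them is within $\eta$ of the row of a survivor. Hence $Q$ contains exactly one survivor for each topic.
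\end{proof}

\subsection{Finding the Topic Vectors}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
We have $e_l\in3\conv\{\pm W_j\}$. Otherwise some $u$ would satisfy $u_l>3\max_j|u\cdot W_j|$, contrary to Lemma~\ref{lem:basic}(i). So $Wx=e_l$ for some $x$ with $|x|_1\le3$, and summing coordinates gives $\sum_jx_j=1$. By Lemma~\ref{lem:prune}, this $x$ is feasible in Step 4 for $q_l$.

For any feasible $x$, the same lemma gives $|(Wx)_h|\le6\eta$ for $h\ne l$. The entries of $Wx$ sum to $1$, so $|Wx-e_l|_1\le12k\eta$. Therefore $|Ax-M_l|_1\le12k\eta+3\eps$.

For the running time, suppose $Y=\{y:\exists t,\ Uy+Vt\le\beta\}$, where the inequalities include $|y|_\infty\le1/\gamma$. In \eqref{eq:lift} use the variables $\tilde y^{(j)}=z_jy^{(j)}$, with the constraints
$$y=\sum_j\tilde y^{(j)},\qquad U\tilde y^{(j)}+Vt^{(j)}\le z_j\beta,\qquad \tilde y^{(j)}\cdot A_j\le z_j\zeta\quad(j\ne q).$$
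These are linear. When $z_j=0$, the constraints for $j$ are satisfiable and force $\tilde y^{(j)}=0$. The $l_1$ constraint needs $d$ more variables for each $p$. So $L_q(Y)$ is described by $n^2+1$ copies of the system for $Y$ and polynomially many further variables and constraints.

After $T$ lifts the linear program has size $n^{O(1/g)}\mathrm{poly}(d)$. Its coefficients have polynomial bit length, because $b$ is rounded. There are $O(\log(1/\zeta))$ rounds for each $q$, and Steps 2--4 take polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Two exact factorizations both satisfy \eqref{eq:model} for a common $\gamma>0$ and every $\eps>0$. The error bound of Theorem~\ref{thm:robust} does not use rationality, so the same output approximates both topic matrices. Letting $\eps\to0$ shows that they agree up to order. Then so do the weights.

Now let $A$ be rational. The witnesses for the pairs $(h,l)$, $h\ne l$, are linearly independent, since their weights outside row $l$ form a strictly diagonally dominant matrix. So, up to scale, row $l$ of $W$ is the only nonzero vector in the row space of $A$ that vanishes on these $k-1$ columns. The scales are fixed by the requirement that the rows of $W$ sum to the all-ones vector, and $M$ is fixed by $A=MW$.

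By Cramer's rule, the entries of $M$ are therefore rationals whose bit length is bounded by a fixed polynomial in the input length. The same is true of a left inverse of $M$, so \eqref{eq:model} holds with a known $\gamma=2^{-\mathrm{poly}}$. Run the algorithm with a sufficiently small $\eps=2^{-\mathrm{poly}}$, recover the entries of $M$ by continued fractions, and solve for $W$.
\end{proof}

\subsection{From Samples to Matrices}

\begin{proof}[Proof of Theorem~\ref{thm:docs}]
Let $\eps=10^{-5}\gamma g^2\delta/k$, so that $12k\eta+3\eps\le\delta$. We use three independent batches of documents to produce an input for Theorem~\ref{thm:robust}. Each of the four events required below has probability at least $0.99$.

From the first words of $O(d^2\log d)$ documents, let $D_i$ be the empirical frequency of word $i$ plus $1/d$, and let $D=\mathrm{diag}(D_i)$. By Hoeffding's inequality, $D_i\ge f_i$ for all $i$. Since $E\,\omega_l\ge w_0/2$, every vector $P=M\omega$ with $\omega\in\cS_k$ has $P_i\le2D_i/w_0$. Also $\sum_iD_i=2$, so $|x|_1\le\sqrt2\,|D^{-1/2}x|_2$ for all $x$.

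The matrix $\Sigma=D^{-1/2}E(PP^T)D^{-1/2}$ has rank at most $k$. If a document starts with words $i,i'$, then $D^{-1/2}e_ie_{i'}^TD^{-1/2}$ is an unbiased estimate of $\Sigma$, of Frobenius norm at most $d$. Put $\tau=w_0\eps^2/288$. By Chebyshev's inequality, the symmetrized average over $O(d^2/\tau^2)$ documents is within $\tau$ of $\Sigma$ in spectral norm. Let $\Pi$ project onto its top $k$ eigenvectors. For a unit vector $v$ with $\Pi v=0$, put $u=M^TD^{-1/2}v$. Weyl's inequality and Lemma~\ref{lem:basic}(i) give
$$2\tau\ge v^T\Sigma v=E(u\cdot\omega)^2\ge w_0|u|_\infty^2/9 .$$
So $|u|_\infty\le\eps/4$, and hence $|(I-\Pi)D^{-1/2}P|_2\le\eps/4$ for every such $P$.

The third batch has $n=O(\log k/w_0)$ documents, enough for their weights to satisfy (a) and (b). Let $X_j$ be the empirical word distribution of document $j$, and let $P_j=MW_j$. Given $W_j$,
$$E|\Pi D^{-1/2}(X_j-P_j)|_2^2\le\frac1m\sum_i\Pi_{ii}\frac{P_{ij}}{D_i}\le\frac{2k}{w_0m}.$$
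Our $m$ is a large multiple of $kn/(w_0\eps^2)$. By Markov's inequality and a union bound, all $n$ of these norms are at most $\eps/4$. Then $A_j=D^{1/2}\Pi D^{-1/2}X_j$ satisfies $|A_j-P_j|_1\le\eps/\sqrt2$, which leaves room for numerical rounding. Apply Theorem~\ref{thm:robust}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:words}]
Let $\eps=10^{-5}a\gamma g^2\delta$, so that $\eta=0.03\,a\delta$. Split the documents into two batches of size $s'$, a large multiple of $d/(p_0\eps^2)$. Given that the first word of a document is $i$, its second word has distribution $GC_i$.

In the first batch, keep the words that occur first in at least $p_0s'/2$ documents. There are at most $2/p_0$ of them. By the Chernoff bound they include all words with $f_i\ge p_0$, with probability at least $0.99$. For a kept word $i$, let $A_i$ be the empirical distribution of the word that follows it. An empirical distribution of $N$ independent words has $l_1$ error above $\eps$ with probability at most $2^de^{-N\eps^2/2}$. Conditioning on the first words, we get $|A_i-GC_i|_1\le\eps$ for all kept words, with probability at least $0.99$.

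Run Steps 1--3, with $G$ and the kept columns of $C$ in the roles of $M$ and $W$. Lemma~\ref{lem:prune} gives vectors $\hat y_l$ with $|\hat y_l|_\infty\le2/\gamma$ and $|G^T\hat y_l-e_l/\pi_l|_\infty\le\eta$.

Let $v_l$ be the average of $(\hat y_l)_{i'}\,e_i$ over the documents $(i,i')$ of the second batch. The $i$th entry of $Ev_l$ is $f_i\,(G^T\hat y_l)\cdot C_i$, which is within $\eta f_i$ of $a_lM_{il}/\pi_l$. Hoeffding's inequality, applied to each of the $2^d$ sign vectors, gives
$$\Pr\big(|v_l-Ev_l|_1>\eta\big)\le2^de^{-s'\eta^2\gamma^2/8}.$$
Since $\eta\gamma\ge\eps$ and $k\le d$, with probability at least $0.99$ we have $|v_l-(a_l/\pi_l)M_l|_1\le2\eta$ for all $l$. Set the negative entries of $v_l$ to zero and normalize. The result is within $4\eta/a\le\delta$ of $M_l$.

For the last assertion, take any $x\in\R^k$ and let $u_l=x_l/a_l$. Then $|u|_\infty\ge|x|_1$ and $(Mx)_i=f_i\,u\cdot C_i$. So $|Mx|_1\ge p_0|x|_1/3$ by Lemma~\ref{lem:basic}(i). Combine this with
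\[
|E(\omega\omega^T)\,\mathrm{diag}(a_l)^{-1}x|_1\ge\lambda_{\min}(E\,\omega\omega^T)\,|x|_1/\sqrt k.\qedhere
\]
\end{proof}

\subsection{Hardness at Two Thirds}

Let $\Phi$ be the set of the six permutations of $(\frac23,\frac13,0)$. Let $F=\frac23\one\one^T-I$ act on $\R^3$. The matrix $F$ is symmetric, satisfies $F^2=I$, preserves coordinate sums, and permutes $\Phi$. The cone generated by $\Phi$ is $\R^3_+\cap F\R^3_+$. So its dual cone
$$K=\{x\in\R^3:\phi\cdot x\ge0\text{ for all }\phi\in\Phi\}$$
is generated by the two bases $\{e_1,e_2,e_3\}$ and $\{Fe_1,Fe_2,Fe_3\}$. We call them the \emph{true} and the \emph{false} basis. Every nonzero vector of $K$ has positive coordinate sum.

\begin{lemma}\label{lem:hex}
If three vectors of $K$ generate a cone containing $\Phi$, then up to order and positive scaling they are the true basis or the false basis.
\end{lemma}

\begin{proof}
Work in the plane $\one\cdot x=1$. The two bases are equilateral triangles with a common inscribed disc, of radius $\rho$ say, and this disc lies in $\conv\Phi$. Their six vertices form a regular hexagon, which is the section of $K$ and is inscribed in a circle of radius $2\rho$. A triangle containing a disc of radius $\rho$ has area at least $3\sqrt3\rho^2$. A triangle inside a disc of radius $2\rho$ has area at most $3\sqrt3\rho^2$, with equality only if it is equilateral and inscribed. So our triangle consists of alternate vertices of the hexagon.
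\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
A $\frac23$-dominant factorization is $\alpha$-dominant for all $\alpha\le2/3$, so we treat $\alpha=2/3$. Take a CNF formula in $N$ variables, with nonempty clauses and no variable repeated in a clause. Let $k=3N+1$, and write points of $\R^k$ as $(x_1,\dots,x_N,t)$ with blocks $x_v\in\R^3$.

\emph{Documents.} For each $v$ and each $\phi\in\Phi$, take the point with $\phi$ in block $v$ and zeros elsewhere. With $\psi=(2,-1,-1)$, also take the two \emph{special} points $(\psi,\dots,\psi,1)$ and $(-\psi,\dots,-\psi,1)$. These $6N+2$ points span $\R^k$.

\emph{Words.} Let $\phi^+=(0,\frac23,\frac13)$ and $\phi^-=F\phi^+=(\frac23,0,\frac13)$. Take the following linear forms:
\begin{itemize}
\item the form $t$;
\item the form $\phi\cdot x_v+\frac53t$, for each $v$ and each $\phi\in\Phi$;
\item for each clause with $r$ literals, the form $\sum\phi^{\pm}\cdot x_v+\frac{5r-2}3\,t$, where the sum is over its variables and the superscript is the sign of the literal.
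\end{itemize}
Call these forms $\ell_1,\dots,\ell_J$, and let $S=\sum_v\one\cdot x_v+12Nt$. The linear map
$$\Lambda=\Big(\frac{\ell_1}J,\dots,\frac{\ell_J}J,\ S-\frac1J\sum_i\ell_i\Big)$$
is injective, and its coordinates sum to $S$. Since $|\phi\cdot\psi|\le1$ for $\phi\in\Phi$, we have $0\le\ell_i\le S$ at all the document points. Let $A$ have a column $\Lambda(x)/S(x)$ for each such point $x$. Then $A$ is column-stochastic, has rank $k$, and is computable in polynomial time.

\emph{The topics of an assignment.} Given an assignment, take in each block $v$ the true or the false basis, according to the value of $v$. At these $3N$ points $S=1$ and $0\le\ell_i\le S$. Add the point $o=(o_1,\dots,o_N,1)$, where $o_v$ has coordinates $(-2,-1,-1)$ in the chosen basis. Then $S(o)=8N$, and $-\frac53\le\phi\cdot o_v\le-1$ for all $\phi\in\Phi$. The term of a literal equals $-1$ at $o$ if the literal is true, and $-\frac53$ if it is false. So a clause with $r$ literals, of which $r'$ are false, has value
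\begin{equation}\label{eq:clause}
-r-\tfrac23r'+\tfrac{5r-2}3=\tfrac23(r-1-r')
\end{equation}
at $o$. This is nonnegative exactly when the clause is satisfied.

\emph{A satisfying assignment gives a dominant factorization.} In this case $0\le\ell_i\le S$ at all $k$ points. So their images under $\Lambda/S$ are probability vectors, and we take them as the topics.

In either basis, the coordinate vectors of the six documents of a block are the six elements of $\Phi$. These documents provide witnesses for all pairs $(l,l')$ with $l$ in that block.

As $F\psi=-\psi$, the vectors $\pm\psi-o_v$ have coordinates $(4,0,0)$ and $(0,2,2)$, in some order, in the chosen basis. So each special point is $o$ plus a nonnegative combination of the other $3N$ points, and its weight on $o$ is $8N/12N=2/3$. Each of the other topics is absent from one of the two special documents. Hence the factorization is $\frac23$-dominant. In fact every document has a topic of weight $2/3$.

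For the formula with one variable and no clauses, the two assignments give two different sets of topics. This proves non-uniqueness.

\emph{Any factorization gives a satisfying assignment.} Let $A=M'W'$ be a nonnegative factorization of inner dimension $k$. Since $A$ has rank $k$, the columns of $M'$ are the images under $\Lambda$ of $k$ linearly independent points, which we call generators. All forms $\ell_i$ are nonnegative at the generators, and every document point is a nonnegative combination of them.

A document of block $v$ can use only generators with $t=0$. All blocks of such a generator lie in $K$. Nonzero vectors of $K$ have positive sum, so the generators it uses vanish outside block $v$. Each block therefore needs at least three generators of its own, and the special points need a generator with $t>0$. As $k=3N+1$, these counts are exact. By Lemma~\ref{lem:hex}, the generators of each block form the true or the false basis, up to scaling. This defines an assignment, and with it a point $o$ as above.

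Scale the last generator to the form $(x_1,\dots,x_N,1)$. It has coefficient $1$ in both special points. So $\psi-x_v$ and $-\psi-x_v$ have nonnegative coordinates in the chosen basis, and the coordinates of $x_v$ are at most $(-2,-1,-1)$. Hence $o_v-x_v\in K$. Every clause form is thus at least as large at $o$ as at this generator, where it is nonnegative. By \eqref{eq:clause}, the assignment satisfies every clause.
\end{proof}

\end{document}
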